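# The exact second-order gain from smoothing in functional principal component analysis of Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fully observed curves, smoothed and unsmoothed principal components converge at the same rate, so rates cannot show what smoothing is worth. We determine its worth for Gaussian curves, assuming smoothness only of the eigenfunction being estimated, whose eigenvalue is simple. For every positive summable sequence of eigenvalues $\lambda_j$, we expand the minimax risk over a Sobolev ball of order $s$. If $\sum j^s\lambda_j<\infty$, no estimator improves uniformly on ordinary PCA by more than $O(n^{-2})$. Otherwise the attainable gain is of larger order, and we find it with its exact constant. For the Brownian eigenvalues and the second-derivative penalty, Silverman's method with any deterministic smoothing parameter tending to zero guarantees asymptotically at most 66.5% of this gain. When $\lambda_j\asymp j^{-1-\beta}$ with $0<\beta<s$, an estimator that knows neither the ball nor the eigenvalues attains the whole gain. A modification of it attains the whole gain on a subclass with the same two-term minimax risk. For $n$ above a threshold depending only on the index of the component, this modification has no larger risk than ordinary PCA at every Gaussian covariance for which the target eigenvalue is simple.

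*AMS subject classifications:* primary 62G05, 62H25; secondary 62G20, 62C20

*Keywords:* Functional PCA; Roughness penalty; Second-order minimax risk; Pinsker constant; Adaptive estimation

## 1. Introduction

Estimated principal component curves are routinely smoothed in functional data analysis. In the method of Silverman [19], this is done by adding a roughness penalty to the norm in the variational definition of the components. The method asks only that the eigenfunctions of interest be smooth. The sample curves and the covariance function may be rough, as they are for diffusions.

Qi and Zhao [16] proved convergence rates and central limit theorems for this method. They pointed out that their bounds make smoothing look unnecessary, because ordinary PCA already has the rate $n^{-1/2}$ [4]. They argued that smoothing should nevertheless help, especially for rough curves. The expansions of Pezzulli and Silverman [14] and Silverman [19] support this view for particular estimators.

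Later work does not say how much can be gained. Wahl [21] gave lower bounds for principal subspaces up to constants, and Koltchinskii et al. [11] studied first-order efficiency for linear functionals. The rates in [1,9,10,22,23] concern discretely observed curves. The James–Stein eigenvectors of [17,18] improve on PCA asymptotically in high-dimensional spiked models.

Three questions therefore remain for fully observed curves. First, how much risk can any estimator save by using the smoothness of an eigenfunction? Second, does Silverman's method save that much? Third, can the saving be had without knowing the smoothness, and without a loss when the eigenfunction is not smooth?

We answer these questions for Gaussian curves and a fixed component with a simple eigenvalue. The first is answered for all positive summable eigenvalue sequences, up to an error $O(n^{-2})$. The other two are answered for polynomially decaying eigenvalues. In the last part of the third question, the full saving is obtained under a weak restriction on the remaining eigenfunctions.

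Our expansion is in the spirit of the second-order minimax theory of Golubev and Levit [6] and Dalalyan et al. [2,3], in which Pinsker's filter [15] governs the second term of a regular problem. We know of no such result for principal components. The main obstacle is that an eigenfunction cannot move without moving the others, and the resulting nonlinear terms can exceed the gain we want to identify. We follow Wahl [21] in using a van Trees inequality on the rotation group. An anisotropic matrix Fisher prior makes that inequality accurate to second order.

Section 2 gives the notation and assumptions, and Section 3 defines the estimators. The main results are stated in Section 4 and proved in Section 5.

## 2. Notations and main assumptions

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Fix an orthonormal basis $\varphi_0,\varphi_1,\dots$ and weights
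$$0=a_0\le a_1\le\cdots,\qquad a_j\sim aj^s,\qquad a,s>0.$$
Roughness is measured by
$$[f,g]=\sum_j a_j^2(f,\varphi_j)(g,\varphi_j).$$
Silverman's penalty $\int f''g''$ has this form in its eigenbasis, with $s=2$ and $a=\pi^2$ (see [13]).

**Assumption 1.** The curves $X_1,\dots,X_n$ are independent Gaussian elements of $L^2([0,1])$ with mean zero and covariance $\Gamma=\sum_j\lambda_j\gamma_j\otimes\gamma_j$, where $\lambda_1\ge\lambda_2\ge\cdots$.

**Remark.** An unknown mean is removed by passing to $n-1$ orthonormal contrasts of the curves. This does not change the expansions below.

We estimate $\gamma_k$ for a fixed $k$, and abbreviate $\gamma=\gamma_k$ and $\lambda=\lambda_k$.

**Assumption 2.** $\lambda_{k-1}>\lambda_k>\lambda_{k+1}$, where $\lambda_0=\infty$.

An estimator $\delta$ is a unit vector. Its loss and risk are
$$\mathcal L(\delta)=1-(\delta,\gamma)^2,\qquad R(\delta,\Gamma)=\mathbb E\mathcal L(\delta).$$
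Let $\hat\Gamma=n^{-1}\sum X_i\otimes X_i$, with eigenvalues $\hat\lambda_j$. Ordinary PCA uses its $k$th eigenfunction $\hat\gamma$.

**Assumption 3.** All $\lambda_j$ are positive, and $[\gamma,\gamma]\le L^2$ for a given $L>0$.

Given the sequence $(\lambda_j)$, let $\Theta$ be the set of all $\sum_j\lambda_j\gamma_j\otimes\gamma_j$ with $(\gamma_j)$ orthonormal and $[\gamma_k,\gamma_k]\le L^2$. The other eigenfunctions are unrestricted. We also use the subclass
$$\Theta_n=\Big\{\Gamma\in\Theta:\ \sum_j j^{-2s-2}[\gamma_j,\gamma_j]\le n^2\Big\}.$$

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the numbers $\lambda\lambda_j/(\lambda-\lambda_j)^2$, $j\ne k$, in decreasing order, and put $A=\sum_j\sigma_j^2$. Note that $\lambda\sigma_j^2\sim\lambda_{j+1}$.

The next assumption is not needed in Theorem 4.1.

**Assumption 4.** $\lambda_j\asymp j^{-1-\beta}$ for some $0<\beta<s$.

**Remark.** With Silverman's penalty, Brownian motion satisfies Assumptions 1–4 with $\beta=1$ whenever $L\ge((k-\frac12)\pi)^2$. It belongs to $\Theta_n$ for all large $n$.

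## 3. Smoothed estimators of a principal component curve

The notation $\delta\propto f$ means $\delta=f/\|f\|$, with $\delta=\hat\gamma$ if $f=0$.

*Silverman's estimator* $\hat\gamma^{[\alpha]}$ is the $k$th solution of the successive maximization of $(f,\hat\Gamma f)/(\|f\|^2+\alpha[f,f])$; see [16, Section 3].

*The Pinsker filter.* Let $\mu=\mu_n>0$ be the unique solution of
$$\sum_{j\ge1}\sigma_j^2a_j(1-\mu a_j)_+=n\mu L^2,\tag{3.1}$$
and put
$$b_j=\min(1,\mu a_j),\qquad J=\max\{j:b_j<1\},\qquad g_n=\frac1n\sum_{j\ge1}b_j\sigma_j^2.\tag{3.2}$$
Define $\hat\gamma^P\propto\sum_j(1-b_j)(\hat\gamma,\varphi_j)\varphi_j$.

The next two estimators use only the data and the ordered basis $(\varphi_j)$. Both are invariant under rescaling of the data. Put $\ell=\log n$ and $w=\ell^6$.

*A blockwise estimator.* We adapt the blockwise shrinkage of [5]. For $1\le m<\lceil\ell^3\rceil$, let
$$I_m=\{j:(1+1/\ell)^{m-1}\le j<(1+1/\ell)^m\}.$$
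A last block contains all larger $j$. Empty blocks are ignored.

A few rough eigenfunctions may dominate the noise in a block. We remove them by projecting out some sample curves, as in randomized range finding [7]. For $0\le d\le n/w^{20}$, let $Q_{m,d}$ be the projection onto
$$\overline{\operatorname{span}}\{\varphi_j:j\in I_m\}\cap\{X_1,\dots,X_d\}^\perp.$$
Call a projection $Q$ *diffuse* if $0<w^{10}\|Q\hat\Gamma Q\|\le\operatorname{tr}(Q\hat\Gamma)$. Let $Q_m$ be the diffuse $Q_{m,d}$ with the least $d$, or $0$ if there is none. Put
$$\nu_m=\frac{\operatorname{tr}(Q_m\hat\Gamma)}{n\hat\lambda_k},\qquad \hat b_m=\frac{\nu_m}{\|Q_m\hat\gamma\|^2}.$$
Replace $\hat b_m$ by $0$ unless it is defined and lies in $[1/w,2]$. Replace all $\hat b_m$ by $0$ unless
$$\min_{j\ne k}|\hat\lambda_j-\hat\lambda_k|\ge w^{-1}\operatorname{tr}\hat\Gamma.\tag{3.3}$$
The estimator and its estimated gain are
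$$\hat\gamma^*\propto\hat\gamma-\sum_m\hat b_mQ_m\hat\gamma,\qquad \hat g=\sum_m\hat b_m\nu_m.$$

*A safeguarded estimator.* The estimator $\hat\gamma^*$ may do harm with a very small probability. We pay for this with a gain collected at very high frequencies. There, a nearly scalar Gram matrix indicates noise spread over many directions (compare [8]).

For $j\ge0$, let $\Pi_j$ project onto $\overline{\operatorname{span}}\{\varphi_i:i\ge2^j\}$. Let $G_j$ be the $n\times n$ matrix with entries $n^{-1}(X_i,\Pi_jX_{i'})$. Define
$$\hat T_j=\operatorname{tr}G_j,\qquad \hat\rho_j=\Big\|\frac{G_j}{\hat T_j}-\frac In\Big\|_F,\qquad \hat h=1-\frac{\hat\lambda_n}{\hat\lambda_k},\qquad \hat\epsilon_j=e^{-\ell^3}\Big(\frac{\hat h}{j+1}\Big)^6,$$
$$\frac1{\hat W}=\frac1{\hat\lambda_k}+\frac1{\hat T_0}+\sum_{j\ge0}\frac{(\hat\rho_j/\hat\epsilon_j)^\ell}{\hat T_{j+1}}.\tag{3.4}$$
If a denominator vanishes or the series diverges, put $\hat W=0$ and $\hat\gamma^\circ=\hat\gamma$. Otherwise let $\hat\jmath$ be the largest $j$ with $\hat T_j\ge\hat W$, and put
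$$\hat\gamma^\circ\propto\hat\gamma-\frac{\hat W}{2\hat T_{\hat\jmath}}\Pi_{\hat\jmath}\hat\gamma.$$
Finally, let $\hat\gamma^\dagger=\hat\gamma^*$ on the event
$$S=\{\hat g\ge n^{-2},\ \hat W\ge e^{-\ell^5}\hat\lambda_k\},$$
and $\hat\gamma^\dagger=\hat\gamma^\circ$ otherwise.

## 4. Asymptotic theory

Infima below are over all estimators. These may depend on $L$ and on the eigenvalues.

**Theorem 4.1.** *Under Assumptions 1–3, $R(\hat\gamma,\Gamma)=A/n+O(n^{-2})$ uniformly on $\Theta$.*

*(a) If $\sum_jj^s\lambda_j=\infty$, then $n^2g_n\to\infty$ and*
$$\inf_\delta\sup_{\Gamma\in\Theta}R(\delta,\Gamma)=\frac An-(1+o(1))g_n.\tag{4.1}$$
*The estimator $\hat\gamma^P$ attains this expansion.*

*(b) If $\sum_jj^s\lambda_j<\infty$, the minimax risk over $\Theta$ is $A/n+O(n^{-2})$.*

*Both statements remain true with $\Theta_n$ in place of $\Theta$.*

**Remark.** (1) No regularity of the eigenvalue sequence is assumed.

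(2) For Silverman's penalty, the dividing condition is $\sum j^2\lambda_j=\infty$. It holds for Brownian motion and fails if $\mathbb E\|X'\|^2<\infty$. This gives a precise form to the suggestion in [16] that smoothing is useful for rough curves.

(3) In case (b) we do not determine the coefficient of $n^{-2}$.

**Corollary 4.1.** *Under Assumptions 1–3, if $\lambda_j/\lambda_k\sim Vj^{-1-\beta}$ with $V>0$ and $0<\beta<s$, then*
$$g_n\sim\frac{sV}{\beta(s-\beta)n}\left(\frac{sa^2V}{(s-\beta)(2s-\beta)L^2n}\right)^{\beta/(2s-\beta)}.$$
*For the Brownian eigenvalues and Silverman's penalty, the minimax risk is*
$$\frac An-(1+o(1))\Big(\frac{16}{3L^2}\Big)^{1/3}(\pi\lambda_kn)^{-4/3}.$$

**Theorem 4.2.** *Under the conditions of Corollary 4.1, put $p=\beta/(2s)$ and*
$$e(p)=\left\{4^p(1-p^2)(1-2p)\frac{\pi p}{\sin\pi p}\right\}^{1/(1-p)}.$$
*Then $e(p)<1$, and for every deterministic sequence $\alpha_n\to0$,*
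$$\sup_{\Gamma\in\Theta}R(\hat\gamma^{[\alpha_n]},\Gamma)\ge\frac An-(e(p)+o(1))g_n.$$

**Remark.** In the Brownian case, $e(1/4)=(15\pi/64)^{4/3}<0.665$.

**Theorem 4.3.** *(a) There is $n_0(k)$ such that, for $n\ge n_0(k)$ and every $\Gamma$ satisfying Assumptions 1 and 2,*
$$\mathbb P\{\mathcal L(\hat\gamma^*)>\mathcal L(\hat\gamma)\}\le e^{-(\log n)^6/2}.$$
*(b) Under Assumptions 1–4,*
$$\sup_{\Gamma\in\Theta}R(\hat\gamma^*,\Gamma)=\frac An-(1+o(1))g_n.$$

**Theorem 4.4.** *(a) There is $n_0(k)$ such that, for $n\ge n_0(k)$ and every $\Gamma$ satisfying Assumptions 1 and 2,*
$$R(\hat\gamma^\dagger,\Gamma)\le R(\hat\gamma,\Gamma).$$
*(b) Under Assumptions 1–4,*
$$\sup_{\Gamma\in\Theta_n}R(\hat\gamma^\dagger,\Gamma)=\frac An-(1+o(1))g_n.$$

**Remark.** (1) Theorem 4.4(a) has no remainder term. It needs no smoothness, no decay rate and no lower bound on the eigengap.

(2) For a given basis, the same estimators serve all weights, radii and eigenvalue sequences allowed in the theorems.

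(3) The powers of $\log n$ were chosen to keep the proofs short, and they make $n_0(k)$ very large. We do not propose them for practical use.

## 5. Proofs

Choose the sign of $\hat\gamma$ so that $(\hat\gamma,\gamma)\ge0$. Put $\Delta=\hat\Gamma-\Gamma$ and $y=\hat\gamma-(\hat\gamma,\gamma)\gamma$. If $\delta\propto\hat\gamma-u$, then
$$\|\hat\gamma-u\|^2\mathcal L(\delta)=\mathcal L(\hat\gamma)-2(y,u)+\|u\|^2-(u,\gamma)^2.\tag{5.1}$$

We use Ky Fan's inequality in the following form. If $T\ge0$ has finite trace and $Q$ is a projection of codimension at most $N$, then $\operatorname{tr}(QT)$ is at least the sum of the eigenvalues of $T$ after the $N$ largest.

**Proof of Theorem 4.1.** By (3.1),
$$\mu^2L^2=\frac1n\sum_jb_j(1-b_j)\sigma_j^2\le g_n,\qquad \frac1n\sum_j(2b_j-b_j^2)\sigma_j^2=g_n+\mu^2L^2.\tag{5.2}$$
Since $g_n\le A/n$, we have $\mu\to0$.

In case (b), $\sum\sigma_j^2a_j<\infty$, so (3.1) and (3.2) give $\mu=O(1/n)$ and $g_n=O(n^{-2})$. In case (a), Fatou's lemma in (3.1) gives $n\mu\to\infty$. Then $n^2g_n\to\infty$ and $\mu/n=o(g_n)$.

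Let $\Sigma=\sum_{j\ne k}\lambda\lambda_j(\lambda-\lambda_j)^{-2}\gamma_j\otimes\gamma_j$. Its nonzero eigenvalues are the $\sigma_j^2$.

**Lemma 1.** *We have $R(\hat\gamma,\Gamma)=A/n+O(n^{-2})$. Let $0\le B\le I$ be deterministic, let $\delta\propto(I-B)\hat\gamma$, and put $b=\|B\gamma\|$ and $v=n^{-1}\operatorname{tr}\{(2B-B^2)\Sigma\}$. Then*
$$R(\delta,\Gamma)=\frac An-v+b^2-(\gamma,B\gamma)^2+O\Big(\frac{\sqrt v+b}{n}+b^3+\frac1{n^2}\Big).$$
*The constants depend only on the eigenvalues and $k$.*

**Proof.** Put
$$\zeta=\sum_{j\ne k}(\lambda-\lambda_j)^{-1}(\gamma_j,\Delta\gamma)\gamma_j.$$
It has mean zero and covariance $\Sigma/n$. A simple eigenvector is an analytic function of the operator, so
$$\|\hat\gamma-\gamma\|\le C\|\Delta\|,\qquad\|\hat\gamma-\gamma-\zeta\|\le C\|\Delta\|^2,$$
$$\mathcal L(\hat\gamma)=\|\zeta\|^2+M(\Delta,\Delta,\Delta)+O(\|\Delta\|^4),$$
where $M$ is a bounded trilinear form. These bounds hold near $\Delta=0$, and extend to all $\Delta$ because $\hat\gamma$ is a unit vector. As $\Delta$ is an average of independent centered terms, $\mathbb EM(\Delta,\Delta,\Delta)$ and $\mathbb E\|\Delta\|_F^4$ are $O(n^{-2})$. This proves the first claim.

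Now take $u=B\hat\gamma$. We have
$$0\le1-\|\hat\gamma-u\|^2\le2(\hat\gamma,B\hat\gamma)\le C(b+\|\Delta\|^2),$$
$$\mathcal L(\delta)\le\|\hat\gamma-u-\gamma\|^2\le C(b^2+\|\Delta\|^2).$$
Thus dropping the factor $\|\hat\gamma-u\|^2$ in (5.1) changes the expectation by $O(b/n+b^3+n^{-2})$.

On the right of (5.1), replace $y$ by $\zeta$ and $u$ by $B(\gamma+\zeta)$. Since $\mathbb E\|B\zeta\|^2\le v$, the Cauchy–Schwarz inequality bounds the expected error by $C(\sqrt v+b+1/n)/n$. The terms linear in $\zeta$ have mean zero, and $\mathbb E(\zeta,B\gamma)^2=O(b^2/n)$. The remaining terms give the formula. □

*Upper bound.* In case (b), use $\hat\gamma$. In case (a), apply Lemma 1 with $B\varphi_j=b_j\varphi_j$. Then $b\le\mu L$ on $\Theta$. Put $d_j=2b_j-b_j^2$ and write $2B-B^2$ as a positive combination of tail projections. Ky Fan's inequality gives
$$nv\ge\sum_{j\ge1}d_{j-1}\sigma_j^2.$$
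When $a_j>0$, we have $d_j-d_{j-1}\le2b_j(1-a_{j-1}/a_j)$. Hence
$$\frac1n\sum_j(d_j-d_{j-1})\sigma_j^2=o(g_n),$$
because $a_{j-1}/a_j\to1$ and any fixed number of terms contributes $O(\mu/n)$. By (5.2), $v\ge g_n+\mu^2L^2-o(g_n)$. The remainder in Lemma 1 is therefore $o(v)$, and $\sup_\Theta R(\hat\gamma^P,\Gamma)\le A/n-(1-o(1))g_n$.

*Lower bound.* Let $\lambda_j'$ be the eigenvalue corresponding to $\sigma_j^2$, and put
$$\Gamma_0=\lambda\varphi_0\otimes\varphi_0+\sum_{j\ge1}\lambda_j'\varphi_j\otimes\varphi_j.$$
Let $U\in SO(J+1)$ act on $\operatorname{span}(\varphi_0,\dots,\varphi_J)$, and consider $\Gamma_U=U\Gamma_0U^\top$. Write $u_j=U\varphi_j$ and $U_{ij}=(\varphi_i,u_j)$. The target is $u_0$.

Let $\partial_j$ be differentiation along right multiplication by rotations of the $(0,j)$ plane, so that $\partial_ju_0=u_j$ and $\partial_ju_j=-u_0$. The Haar integral of $\partial_jF$ is zero for every smooth $F$.

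**Lemma 2.** *Let $\pi$ be a smooth density on $SO(J+1)$ with $\mathcal I_j=\int(\partial_j\pi)^2/\pi<\infty$. The Bayes risk $\bar R$ of any estimator satisfies*
$$\bar R\ge P-4P^2,\qquad P=\sum_{j=1}^J\frac1{n/\sigma_j^2+\mathcal I_j}.$$

**Proof.** Since $\partial_j\Gamma_U=(\lambda-\lambda_j')(u_0\otimes u_j+u_j\otimes u_0)$, one curve has Fisher information $1/\sigma_j^2$ in this direction. Let $S_j$ be the logarithmic derivative of the joint density of $U$ and the data. Then $\mathbb ES_j^2=n/\sigma_j^2+\mathcal I_j$.

Put $F_j=(\delta,u_0)(\delta,u_j)$, so that $\sum_jF_j^2\le\mathcal L(\delta)$. Integration by parts gives
$$\mathbb EF_jS_j=\mathbb E\{(\delta,u_0)^2-(\delta,u_j)^2\}\ge1-2\bar R.$$
By the Cauchy–Schwarz inequality, $\bar R\ge P(1-2\bar R)_+^2\ge P(1-4\bar R)$. Hence $\bar R\ge P/(1+4P)\ge P-4P^2$. □

Fix $\eta\in(0,1)$. Put $\kappa_0=0$ and
$$\kappa_j=\frac{(1+\eta)nb_j}{\sigma_j^2(1-b_j)},\qquad1\le j\le J.$$

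**Lemma 3.** *There is a smooth density $\pi$ supported in $\{[u_0,u_0]\le L^2\}$ such that, for $1\le j\le J$,*
$$\mathcal I_j\le(1+\eta)\kappa_j+C(1+a_j^2),\qquad \mathbb E_\pi[u_j,u_j]\le C(1+a_j^2).$$
*Here $C$ depends only on $\eta$ and $L$.*

**Proof.** Let $\mathbb E_0$ refer to the density proportional to $e^{H}$, where $H=\sum_j\kappa_jU_{jj}$. For $i\ne j$, integration by parts along right rotations of the $(i,j)$ plane gives
$$\mathbb E_0\,U_{ij}(\kappa_iU_{ij}-\kappa_jU_{ji})=\mathbb E_0U_{ii}\le1.$$
This law is invariant under transposition, so $\mathbb E_0U_{ij}U_{ji}\le\mathbb E_0U_{ij}^2$. Therefore
$$(\kappa_i-\kappa_j)\,\mathbb E_0U_{ij}^2\le1.\tag{5.3}$$
Taking $j=0$ and using (3.1), we get
$$\mathbb E_0[u_0,u_0]\le\sum_{i\le J,\ a_i>0}\frac{a_i^2}{\kappa_i}=\frac{L^2}{1+\eta}.\tag{5.4}$$
The ratio $\kappa_i/a_i$ is nondecreasing where it is defined. Thus $a_i>2a_j$ implies $\kappa_i\ge2\kappa_j$, and then (5.3) gives $\mathbb E_0U_{ij}^2\le2/\kappa_i$. For the other indices we use $\sum_iU_{ij}^2=1$. It follows that
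$$\mathbb E_0[u_j,u_j]\le4a_j^2+2L^2.\tag{5.5}$$

Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ below $L^2/(1+\eta/2)$ and to $0$ above $L^2$. Put $\psi=\chi([u_0,u_0])$, and take $\pi$ proportional to $\psi^2e^H$. By (5.4) and Markov's inequality, $\mathbb E_0\psi^2\ge\eta/4$. Together with (5.5), this gives the second bound of the lemma.

Since $\partial_j[u_0,u_0]=2[u_0,u_j]$, we also have $(\partial_j\psi)^2\le C[u_j,u_j]$. Hence
$$D_j^2:=\mathbb E_\pi(\partial_j\psi/\psi)^2\le C(1+a_j^2).$$
The prior score is $s_j=-\kappa_jU_{j0}+2\partial_j\psi/\psi$. Integration by parts gives $\mathbb E_\pi U_{j0}s_j=-\mathbb E_\pi U_{jj}$. Consequently
$$\mathcal I_j=\kappa_j\mathbb E_\pi U_{jj}+2\mathbb E_\pi(s_j\,\partial_j\psi/\psi)\le\kappa_j+2D_j\sqrt{\mathcal I_j}.$$
The first bound follows from $2D_j\sqrt{\mathcal I_j}\le\frac{\eta}{1+\eta}\mathcal I_j+\frac{1+\eta}{\eta}D_j^2$. □

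We apply Lemma 2 with this prior. Note that $P\le A/n$, that $(x+z)^{-1}\ge x^{-1}-z/x^2$, and that
$$\frac1{n/\sigma_j^2+(1+\eta)\kappa_j}\ge\frac{\sigma_j^2}{n}\{1-(1+\eta)^2b_j\}.$$
Since $b_j=1$ for $j>J$, we obtain
$$\bar R\ge\frac An-(1+\eta)^2g_n-\frac{C}{n^2}\Big(1+\sum_{j\le J}\sigma_j^4a_j^2\Big).\tag{5.6}$$

Let $j\le J$ be large and $j/4\le i\le j/2$. Then $\sigma_i\ge\sigma_j$, $a_i\ge ca_j$ and $1-\mu a_i\ge1-a_i/a_j\ge c$. So (3.1) gives $\sigma_j^2a_j\le Cn\mu/j$. For every large fixed $j_1$, the last term of (5.6) is therefore at most $C_{j_1}n^{-2}+C\mu^2/j_1$. By (5.2), this term is $o(g_n)$ in case (a) and $O(n^{-2})$ in case (b). Since $\eta$ is arbitrary, the lower bounds over $\Theta$ follow.

Finally, $\lambda_j'=\lambda_{j+1}$ for all large $j$. Lemma 3 thus shows that $\sum_jj^{-2s-2}[\gamma_j,\gamma_j]$ has bounded prior mean. Hence $\pi\{\Gamma_U\notin\Theta_n\}=O(n^{-2})$. As the loss is at most one, the same lower bounds hold over $\Theta_n$. □

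**Proof of Corollary 4.1.** We have $\mu aJ^s\to1$ and $\sigma_j^2\sim Vj^{-1-\beta}$. Approximating the sums in (5.2) and (3.2) by integrals gives
$$\frac{nL^2}{a^2J^{2s}}\sim\frac{sVJ^{-\beta}}{(s-\beta)(2s-\beta)},\qquad ng_n\sim\frac{sVJ^{-\beta}}{\beta(s-\beta)}.\tag{5.7}$$
Eliminating $J$ gives the formula. In the Brownian case, take $s=2$, $\beta=1$, $a=\pi^2$ and $V=1/(\pi^2\lambda_k)$. □

**Proof of Theorem 4.2.** We may assume $\alpha=\alpha_n>0$. Let
$$B\varphi_j=\frac{\alpha a_j^2}{1+\alpha a_j^2}\varphi_j.$$
Choose $i=i_n$ with $\alpha a_i^2\to1$. Obtain $\Gamma\in\Theta$ by rotating $\Gamma_0$ in the $(0,i)$ plane through the angle $\theta$ with $\sin\theta=L/a_i$. Then $\theta\asymp\sqrt\alpha$.

As $x\to\infty$, we have $\sum_{a_j^2>x}\sigma_j^2\sim Kx^{-p}$, where $K=Va^{2p}/\beta$. The quantities in Lemma 1 therefore satisfy
$$b^2-(\gamma,B\gamma)^2\sim\frac{\alpha L^2}4,\qquad v\sim\frac{K\alpha^p}{n}\int_0^\infty\frac{2x^{-p}\,dx}{(1+x)^3}=\frac{c_SK}{n}\Big(\frac\alpha4\Big)^p,\tag{5.8}$$
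where $c_S=4^p(1+p)\pi p/\sin\pi p$.

We next compare $\hat\gamma^{[\alpha]}$ with $\delta\propto(I-B)\hat\gamma$. Since $p<1/2$,
$$\|\Gamma B\|\le C\alpha^{\min\{1,(1+\beta)/(2s)\}}+C\theta=o(\alpha^p),\qquad\mathbb E\|\Delta B\|^2\le Cv.$$
Silverman's $k$th eigenvalue $\tilde\lambda$ is the $k$th eigenvalue of $(I-B)^{1/2}\hat\Gamma(I-B)^{1/2}$ [16, Lemma 6]. Hence $|\tilde\lambda-\hat\lambda_k|\le\|\hat\Gamma B\|$. The eigenvalue equation can be written as
$$\hat\gamma^{[\alpha]}\propto(I-B)f,\qquad(\hat\Gamma-\tilde\lambda)f=\hat\Gamma Bf.$$

Outside an event of probability $O(n^{-2})$, $\|\Delta\|$ is below a small fixed constant. Then $\hat\Gamma-\tilde\lambda$ has a uniformly bounded inverse on $\hat\gamma^\perp$, and $\|\hat\Gamma B\|$ is small. We may thus scale $f$ as $\hat\gamma+f'$, with $f'\perp\hat\gamma$ and
$$\|f'\|\le C\|\hat\Gamma B\hat\gamma\|\le C\|\hat\Gamma B\|(\|\Delta\|+\theta).$$
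The last step uses $B\varphi_0=0$. Also $\|(I-B)\hat\gamma-\gamma\|\le C(\|\Delta\|+\theta)$. So the two losses differ by at most $C\|\hat\Gamma B\|(\|\Delta\|+\theta)^2$, whose mean is $o(v+\alpha)+O(\sqrt v/n)$.

Because $n^2g_n\to\infty$, we have $\sqrt v/n=o(v+g_n)$. Lemma 1 and (5.8) give
$$\frac An-R(\hat\gamma^{[\alpha]},\Gamma)\le(1+o(1))\max_{x>0}\Big(\frac{c_SKx^p}{n}-L^2x\Big)+o(g_n).$$
The maximum is proportional to $c_S^{1/(1-p)}$. If $c_S$ is replaced by $c_P=\{(1-2p)(1-p)\}^{-1}$, then by (5.7) the maximum is asymptotic to $g_n$. This gives the factor $(c_S/c_P)^{1/(1-p)}=e(p)$.

Finally, $c_S$ and $c_P$ are the values of $p\int_0^\infty\{2b(x)-b(x)^2\}x^{-p-1}dx$ at $b(x)=4x/(1+4x)$ and $b(x)=\min(1,\sqrt x)$, respectively. The first function is smaller almost everywhere, so $e(p)<1$. □

**Proof of Theorem 4.3.** By scale invariance, assume $\operatorname{tr}\Gamma=1$. We use two concentration bounds. Let $T$ be a covariance operator and $1\le x\le N$. Each bound holds with probability at least $1-Ce^{-x}$.

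- The sample covariance $\hat T$ of $N$ independent centered Gaussian elements with covariance $T$ satisfies $\|\hat T-T\|+|\operatorname{tr}(\hat T-T)|\le C\sqrt{x/N}\operatorname{tr}T$. This follows from [12] and Bernstein's inequality.
- One such element $Z$ satisfies $|\|Z\|-\sqrt{\operatorname{tr}T}|\le C\sqrt{x\|T\|}$, by Gaussian concentration [20].

**Lemma 4.** *Under Assumptions 1 and 2, for $n\ge n_0(k)$ there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-w/2}$ on which*
$$\mathcal L(\hat\gamma)-\mathcal L(\hat\gamma^*)\ge(1-C/w)\hat g.\tag{5.9}$$
*On $\mathcal E$, if (3.3) holds, then for every $m$,*
$$\nu_m=(1+O(w^{-2}))\frac{\operatorname{tr}(Q_m\Gamma)}{n\lambda},\qquad\|Q_m\hat\gamma\|^2=(1+O(w^{-2}))(\|Q_m\gamma\|^2+\nu_m).\tag{5.10}$$
*The constants do not depend on $\Gamma$.*

**Proof.** For $Q=Q_{m,d}$, put $T=\operatorname{tr}(Q\Gamma)$, $\tau=\|Q\Gamma Q\|$, $\xi_i=(X_i,\gamma)$ and
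$$Z=\sum_{i>d}\xi_iQ(X_i-\xi_i\gamma).$$
The projection $Q$ annihilates the first $d$ curves and is independent of the rest. Given those $d$ curves and all the $\xi_i$, the element $Z$ is centered Gaussian with covariance $(\sum_{i>d}\xi_i^2)\,Q(\Gamma-\lambda\gamma\otimes\gamma)Q$. Also $\lambda\|Q\gamma\|^2\le\tau$.

Apply the concentration bounds with $x=w$, and take a union bound over the at most $nw$ pairs $(m,d)$. This gives an event $\mathcal E$ of the stated probability on which, for all pairs,
$$\|\Delta\|+|\operatorname{tr}\Delta|\le C\sqrt{w/n},\qquad\|Q\Delta Q\|+|\operatorname{tr}(Q\Delta)|\le CTw^{-20},\tag{5.11}$$
$$\sum_{i>d}\xi_i^2=n\lambda(1+O(w^{-20})),\qquad|(Z,Q\gamma)|\le C\sqrt{n\lambda w\tau}\,\|Q\gamma\|,$$
$$\big|\|Z\|-\sqrt{n\lambda T}\big|\le C\sqrt{n\lambda}\,(\sqrt{w\tau}+w^{-20}\sqrt T).$$

If (3.3) fails, both sides of (5.9) vanish. Suppose it holds. Then $\lambda$ and its eigengap are at least $c/w$. So $\|\hat\gamma-\gamma\|$ and $|\hat\lambda_k/\lambda-1|$ are at most $Cw^{3/2}/\sqrt n$.

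Let $Q=Q_m\ne0$ and $\nu=\nu_m$. By (5.11), $\tau\le CTw^{-10}$ and $\nu=(1+O(w^{-20}))T/(n\lambda)$. The eigenvalue equation gives
$$\hat\lambda_kQ\hat\gamma=\frac1n\Big(\sum_{i>d}\xi_i^2\Big)Q\gamma+\frac Zn+Q\hat\Gamma(\hat\gamma-\gamma).$$
The last term has norm at most
$$\|Q\hat\Gamma Q\|^{1/2}\|\hat\Gamma\|^{1/2}\|\hat\gamma-\gamma\|\le Cw^{-7/2}\sqrt{T/n}.$$
Put $z=Z/(n\hat\lambda_k)$. It follows that $Q\hat\gamma-Q\gamma-z$ and $Qy-z$ both have norm at most $Cw^{-2}(\|Q\gamma\|+\sqrt\nu)$. Moreover,
$$\|z\|^2=\nu(1+O(w^{-4})),\qquad|(z,Q\gamma)|\le Cw^{-4}\sqrt\nu\,\|Q\gamma\|.$$
This proves (5.10), and also
$$(Qy,Q\hat\gamma)=\nu+O(w^{-2})\|Q\hat\gamma\|^2.$$
If $\hat b_m\ne0$, then $\|Q\hat\gamma\|^2\le w\nu$, so the right side is $\nu(1+O(1/w))$.

The $Q_m$ are mutually orthogonal. Hence $u=\sum_m\hat b_mQ_m\hat\gamma$ satisfies
$$\|u\|^2=\hat g,\qquad(y,u)=(1+O(1/w))\hat g,\qquad(\hat\gamma,u)\le w\hat g\le Cw^2/n.$$
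By (5.1),
$$(1-2w\hat g)\mathcal L(\hat\gamma^*)\le\mathcal L(\hat\gamma)-(1-C/w)\hat g.$$
In particular, $\mathcal L(\hat\gamma^*)\le2\mathcal L(\hat\gamma)\le Cw^3/n$. Substituting this bound in the term $2w\hat g\mathcal L(\hat\gamma^*)$ gives (5.9). □

Lemma 4 proves part (a). Part (b) follows from (5.9), the lower bound in Theorem 4.1, and the next lemma, because $\hat g\ge0$ and $e^{-w/2}=o(g_n)$.

**Lemma 5.** *Under Assumptions 1–4, for each $\eta>0$, we have $\mathbb P\{\hat g\ge(1-\eta)g_n\}\to1$ uniformly on $\Theta$.*

**Proof.** As in (5.7), $J\asymp n^{1/(2s-\beta)}$ and $ng_n\asymp J^{-\beta}$. Put
$$d=\lceil(w^{12}J^\beta)^{1/(1+\beta)}\rceil.$$
Then $wd=o(J)$, and $d\le n/w^{20}$ for large $n$.

Write $X_i=\sum_j\sqrt{\lambda_j}z_{ij}\gamma_j$ and $d'=\lfloor d/2\rfloor$. Consider the Gaussian matrices
$$Z_1=(z_{ij})_{i\le d,\,j\le d'},\qquad Z_2=(\sqrt{\lambda_j}z_{ij})_{i\le d,\,j>d'}.$$
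By the standard bounds for Gaussian matrices [20], with probability tending to one the least singular value of $Z_1$ is at least $c\sqrt d$, and
$$\|Z_2\|^2\le C\Big(d\lambda_{d'+1}+\sum_{j>d'}\lambda_j\Big)\le Cd^{-\beta}.$$
For a unit vector $f$ orthogonal to $X_1,\dots,X_d$, the contributions of $j\le d'$ and $j>d'$ to $(f,X_i)$ cancel. Hence $\sum_{j\le d'}\lambda_j(f,\gamma_j)^2\le Cd^{-1-\beta}$. It follows that, for every $m$,
$$\|Q_{m,d}\Gamma Q_{m,d}\|\le Cd^{-1-\beta}\le Cw^{-12}J^{-\beta}.$$

Work on this event and on $\mathcal E$, where (3.3) holds for large $n$. If $Q_{m,d}$ is diffuse, then $Q_m\ge Q_{m,d}$. If it is not, (5.11) gives $\operatorname{tr}(Q_{m,d}\Gamma)\le Cw^{-2}J^{-\beta}$. In both cases,
$$\operatorname{tr}(Q_m\Gamma)\ge\operatorname{tr}(Q_{m,d}\Gamma)-Cw^{-2}J^{-\beta}.\tag{5.12}$$

Fix $\varepsilon\in(0,1)$. Let $x_m=\min_{j\in I_m}b_j$ if this is at least $\varepsilon$, and $x_m=0$ otherwise. For large $n$,
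$$\hat b_m\nu_m\ge2x_m\nu_m-x_m^2\|Q_m\hat\gamma\|^2.$$
Indeed, if $\hat b_m\ne0$, the left side is the maximum of this quadratic. If $\hat b_m=0$, then (5.10) and the definition of $\hat b_m$ give $\|Q_m\hat\gamma\|^2\ge w\nu_m$, so the right side is nonpositive. Since $\sum_mx_m^2\|Q_m\gamma\|^2\le\mu^2L^2$, (5.10) yields
$$\hat g\ge(1-o(1))\sum_m(2x_m-x_m^2)\nu_m-(1+o(1))\mu^2L^2.\tag{5.13}$$

For $\varepsilon\le t<1$, let $N(t)=\#\{j\ge0:b_j\le t\}$, which is of order $J$. The projection $\sum_{x_m>t}Q_{m,d}$ has codimension at most $(1+1/\ell)N(t)+1+wd=N(t)+o(J)$. Ky Fan's inequality, (5.10) and (5.12) give, uniformly in these $t$,
$$\sum_{x_m>t}\nu_m\ge\frac1n\sum_{b_j>t}\sigma_j^2-o(g_n).$$
Integrate against $2(1-t)\,dt$ over $[\varepsilon,1)$. To account for $t<\varepsilon$, use $\sum_{b_j>t}\sigma_j^2\le CJ^{-\beta}t^{-\beta/s}$. We obtain
$$\sum_m(2x_m-x_m^2)\nu_m\ge\frac1n\sum_j(2b_j-b_j^2)\sigma_j^2-\big(C\varepsilon^{1-\beta/s}+o(1)\big)g_n.$$
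Now apply (5.13) and (5.2), and take $\varepsilon$ small. □

**Proof of Theorem 4.4.** In part (a), all constants depend only on $k$, and $n\ge n_0(k)$. Put
$$T_j=\operatorname{tr}(\Pi_j\Gamma),\qquad\rho_j=\frac{\|\Pi_j\Gamma\Pi_j\|_F}{T_j},\qquad r=\sum_{l\ge k}\lambda_l,\qquad h=\frac1r\Big(\sum_{l\ge k}\lambda_l^2\Big)^{1/2}.$$
Then $h\le1$ and $\lambda\ge h^2r$. If some $T_j$ vanishes, then $\hat W=0$ and $\hat\gamma^\dagger=\hat\gamma$ almost surely. We therefore assume that all $T_j$ are positive.

**Lemma 6.** *(i) For $1\le q\le\sqrt n$, each of the following variables has $L^q$ norm at most $n^C$:*
$$(\hat T_j/T_j)^{\pm1},\qquad(\hat\rho_j/\rho_j)^{\pm1},\qquad(\hat\lambda_k/r)^{\pm1},\qquad\hat h/h.$$
*(ii) With probability tending to one uniformly in $\Gamma$, we have $\hat h\ge n^{-C}h$ and $(\hat\gamma,\gamma)^2\ge n^{-C}h^2$.*

**Proof.** (i) Consider a convex combination of $\chi^2_N$ variables, with $n/3\le N\le n$. By Jensen's inequality, it and its reciprocal have $L^q$ norms at most $n^C$ for $q\le n/10$. This range leaves room for the uses of Hölder's inequality below.

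Write $nG_j=\sum_l\tau_lz_lz_l^\top$. Here the $\tau_l$ are the eigenvalues of $\Pi_j\Gamma\Pi_j$, and the $z_l$ are independent standard Gaussian vectors in $\mathbb R^n$. The bounds for $\hat T_j$ follow at once.

Each entry of $nG_j-T_jI$ is a centered Gaussian quadratic form with $L^q$ norm at most $Cq\rho_jT_j$. Since $n\hat\rho_j\hat T_j\le\|nG_j-T_jI\|_F$, this bounds $\hat\rho_j/\rho_j$.

For the reciprocal, take two disjoint sets of $N=\lfloor n/2\rfloor$ coordinates. Let $z_l'$ and $z_l''$ be the corresponding parts of $z_l$. Then
$$n\hat\rho_j\hat T_j\ge\Big\|\sum_l\tau_lz_l'z_l''^\top\Big\|_F.$$
Given the $z_l''$, the square of the right side is $\sum_l\tau_l^2|z_l''|^2$ times a convex combination of $\chi_N^2$ variables. Two uses of Jensen's inequality give the bound for $\rho_j/\hat\rho_j$.

The numbers $n\hat\lambda_i$ are the eigenvalues of $G=\sum_l\lambda_lz_lz_l^\top$, where $z_l$ now holds the standardized scores on $\gamma_l$. We have $n\hat\lambda_i\le\sum_{l\ge i}\lambda_l|z_l|^2$. This bounds $\hat\lambda_i/r_i$, where $r_i=\sum_{l\ge i}\lambda_l$. By the Cauchy–Binet formula,
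$$n^{2k}\hat\lambda_1\cdots\hat\lambda_k\ge\sum_{|F|=k}\Big(\prod_{l\in F}\lambda_l\Big)\det(z_l^\top z_{l'})_{l,l'\in F}.$$
The weights sum to at least $r_1\cdots r_k/k!$. Each determinant is a product of independent $\chi^2_n,\dots,\chi^2_{n-k+1}$ variables. Jensen's and Hölder's inequalities now bound $r/\hat\lambda_k$.

Finally, let $Y=\|\sum_{l\ge k}\lambda_lz_lz_l^\top-rI\|$. Then $n\hat\lambda_k\le r+Y$ and $n\hat\lambda_n\ge r-Y$. So $\hat h\le2Y/r$, and the bound for quadratic forms applies again.

(ii) The matrix $\sum_l\lambda_lz_l'z_l''^\top$ is a block of the nonnegative matrix $G-n\hat\lambda_nI$. Its $k$th singular value is thus at most $n(\hat\lambda_k-\hat\lambda_n)$. This block has the law of $ZM^{1/2}$, where $M=\sum_l\lambda_l^2z_l''z_l''^\top$ and $Z$ is an independent standard Gaussian $N\times N$ matrix.

The argument for $r/\hat\lambda_k$ applies to $M$. It shows that the $k$th eigenvalue of $M$ exceeds $n^{-C}h^2r^2$ with probability tending to one. The restriction of $Z$ to the leading $k$ eigenvectors of $M$ has least singular value at least one, also with probability tending to one. Together with (i), this proves the claim for $\hat h$.

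For the second claim, let $G^{(0)}=\sum_{l>k}\lambda_lz_lz_l^\top$ and $G^{(l)}=G^{(l-1)}+\lambda_lz_lz_l^\top$ for $1\le l\le k$. We show by induction that the $l$th and $(l+1)$th eigenvalues of $G^{(l)}$ differ by at least $n^{-C}\lambda_l$.

Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $G^{(l-1)}$, with $t_0=\infty$. Let $x_i$ be the coordinates of $z_l$ in an eigenbasis. With probability tending to one, $\min_ix_i^2\ge n^{-3}$ and $|z_l|^2\le2n$. The $l$th eigenvalue $t$ of $G^{(l)}$ is the root in $(t_l,t_{l-1})$ of
$$\frac1{\lambda_l}+\sum_{i<l}\frac{x_i^2}{t_i-t}=\sum_{i\ge l}\frac{x_i^2}{t-t_i}.$$
Thus $u=t-t_l$ and $u'=t_{l-1}-t$ satisfy
$$\frac{n^{-3}}u\le\frac1{\lambda_l}+\frac{2n}{u'},\qquad\frac{n^{-3}}{u'}\le\frac{2n}u.$$
By the induction hypothesis, $u+u'\ge n^{-C}\lambda_l$. Hence $\min(u,u')\ge n^{-C}\lambda_l$ with a larger $C$. Interlacing completes the induction.

At $l=k$, the unit eigenvector $v$ of $G$ satisfies $(t-G^{(k-1)})v=\lambda(v^\top z_k)z_k$. Therefore $\lambda|v^\top z_k||z_k|\ge\min(u,u')$, and so $|v^\top z_k|\ge n^{-C}$. The claim follows from (i), since
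$$(\hat\gamma,\gamma)^2=\frac{\lambda(v^\top z_k)^2}{n\hat\lambda_k}\qquad\text{and}\qquad\lambda\ge h^2r.\qquad□$$

Define $W\in[0,r]$ by (3.4), with $r,T_j,\rho_j,h$ in place of $\hat\lambda_k,\hat T_j,\hat\rho_j,\hat h$. The next lemma shows that rare samples cannot make $\hat W$ much larger on average than its typical value.

**Lemma 7.** *We have $(\mathbb E\hat W^4)^{1/4}\le e^{C\ell^2}W$. Moreover, $\hat W\ge e^{-C\ell^2}W$ with probability tending to one, uniformly in $\Gamma$.*

**Proof.** Write $1/\hat W=\sum_iY_i$ and $1/W=\sum_iy_i$, term by term. Lemma 6(i) and Hölder's inequality give $\mathbb E(y_i/Y_i)^4\le e^{C\ell^2}$. For any finite set of terms, Jensen's inequality with weights proportional to $y_i$ gives
$$\mathbb E\Big(\sum Y_i\Big)^{-4}\le e^{C\ell^2}\Big(\sum y_i\Big)^{-4}.$$
Passing to the limit proves the first claim, including the case $W=0$.

Lemma 6(i) also gives $\mathbb E[Y_i;\ \hat h\ge n^{-C}h]\le e^{C'\ell^2}y_i$. Summing over $i$ and using Markov's inequality and Lemma 6(ii) proves the second claim. □

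If $W=0$, then $\hat\gamma^\dagger=\hat\gamma$ almost surely. Assume $W>0$, and consider a sample with $\hat W>0$. Put $j=\hat\jmath$. By the choice of $\hat\jmath$ and (3.4),
$$\hat T_{j+1}<\hat W\le\hat T_{j+1}(\hat\epsilon_j/\hat\rho_j)^\ell.$$
Hence $\hat\rho_j\le\hat\epsilon_j\le1/(2n)$, and the eigenvalues of $G_j/\hat T_j$ lie in $[1/(2n),1]$.

Put $b=\hat W/(2\hat T_j)$ and $t=b\|\Pi_j\hat\gamma\|^2$. With $v$ as in the proof of Lemma 6, $\|\Pi_j\hat\gamma\|^2=v^\top G_jv/\hat\lambda_k$. Therefore
$$\frac{\hat W}{4n\hat\lambda_k}\le t\le\frac12,\qquad\|\hat\gamma-b\Pi_j\hat\gamma\|^2\le1-t.$$
It follows that
$$(\hat\gamma^\circ,\gamma)^2\ge(1+t)(\hat\gamma,\gamma)^2-3b\|\Pi_j\hat\gamma\|\|\Pi_j\gamma\|.$$
Now use $\|\Pi_j\hat\gamma\|^2\le\hat T_j/\hat\lambda_k$, $\lambda\|\Pi_j\gamma\|^2\le\rho_jT_j$ and $\hat\epsilon_j/\hat\rho_j\ge1$. We obtain
$$\mathcal L(\hat\gamma)-\mathcal L(\hat\gamma^\circ)\ge\Lambda_1-\Lambda_2,\tag{5.14}$$
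where
$$\Lambda_1=\frac{(\hat\gamma,\gamma)^2\hat W}{4n^2\hat\lambda_k},\qquad\Lambda_2=2\hat W\sum_{j\ge0}\left(\frac{\rho_jT_j\hat\epsilon_j}{\hat\rho_j\hat T_j\hat\lambda_k\lambda}\right)^{1/2}.$$
When $\hat W=0$, (5.14) holds with $\Lambda_1=\Lambda_2=0$.

On $S\cap\mathcal E$, Lemma 4 gives $\mathcal L(\hat\gamma)-\mathcal L(\hat\gamma^*)\ge n^{-2}/2\ge\Lambda_1$. On $S\setminus\mathcal E$, this difference is at least $-1\ge\Lambda_1-2$. Thus
$$R(\hat\gamma,\Gamma)-R(\hat\gamma^\dagger,\Gamma)\ge\mathbb E\Lambda_1-\mathbb E\Lambda_2-2\mathbb P(S\setminus\mathcal E).\tag{5.15}$$

We compare all three terms with $\omega=Wh^2/r$. Lemmas 6 and 7 give
$$\mathbb E\Lambda_1\ge e^{-C\ell^2}\omega.$$
By the same lemmas, Hölder's inequality and $\lambda\ge h^2r$,
$$\mathbb E\Lambda_2\le e^{C\ell^2-\ell^3/2}\frac{Wh^3}{\sqrt{r\lambda}}\sum_{j\ge0}(j+1)^{-3}\le e^{C'\ell^2-\ell^3/2}\omega.$$
On $S$, condition (3.3) holds, so $\hat h\ge1/w$. Hence $1_S\le e^{\ell^5}w^2\hat h^2\hat W/\hat\lambda_k$. The Cauchy–Schwarz inequality then gives
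$$\mathbb P(S\setminus\mathcal E)\le e^{\ell^5+C\ell^2-\ell^6/4}\omega.$$
The right side of (5.15) is therefore positive once $n$ exceeds a threshold depending only on $k$. This proves (a).

For (b), let $\Gamma\in\Theta_n$. Constants may now depend on the weights and the eigenvalues. Ky Fan's inequality gives $T_j\ge c2^{-\beta j}$. For large $j$, take $M=\lceil2^{js/(s+1)}\rceil$. Then
$$\|\Pi_j\Gamma\Pi_j\|\le a_{2^j}^{-2}\sum_{l\le M}\lambda_l[\gamma_l,\gamma_l]+\lambda_{M+1}\le C\big(n^22^{-2sj}M^{2s+1-\beta}+M^{-1-\beta}\big).$$
Since $\rho_j^2\le\|\Pi_j\Gamma\Pi_j\|/T_j$ and $\rho_j\le1$, we get, for all $j$,
$$\rho_j^2\le Cn^22^{-j(s-\beta)/(s+1)}.$$
As $\beta<s$, it follows that $1/W\le e^{2\ell^4}$ for large $n$. Lemmas 5–7 now show that $\mathbb P(S)\to1$ uniformly on $\Theta_n$.

By (5.9), (5.14) and Lemma 5,
$$R(\hat\gamma,\Gamma)-R(\hat\gamma^\dagger,\Gamma)\ge(1-C/w)\,\mathbb E[\hat g;\,S\cap\mathcal E]-\mathbb E\Lambda_2-\mathbb P(\mathcal E^c)\ge(1-o(1))g_n.$$
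Here the two subtracted terms are smaller than any power of $1/n$, because $\omega\le1$. The matching lower bound over $\Theta_n$ is part of Theorem 4.1. □

## References

[1] N. Bourarach, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes, arXiv:2605.06417 (2026).

[2] A.S. Dalalyan, Stein shrinkage and second-order efficiency for semiparametric estimation of the shift, Math. Methods Statist. 16 (2007) 42–62.

[3] A.S. Dalalyan, G.K. Golubev, A.B. Tsybakov, Penalized maximum likelihood and semiparametric second-order efficiency, Ann. Statist. 34 (2006) 169–201.

[4] J. Dauxois, A. Pousse, Y. Romain, Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference, J. Multivariate Anal. 12 (1982) 136–154.

[5] S.Yu. Efromovich, M.S. Pinsker, Learning algorithm for nonparametric filtering, Autom. Remote Control 45 (1984) 1434–1440.

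[6] G.K. Golubev, B.Y. Levit, On the second order minimax estimation of distribution functions, Math. Methods Statist. 5 (1996) 1–31.

[7] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[8] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[9] P. Hall, H.-G. Müller, J.-L. Wang, Properties of principal component methods for functional and longitudinal data analysis, Ann. Statist. 34 (2006) 1493–1517.

[10] S. He, J.Z. Huang, K. He, Penalized spline estimation of principal components for sparse functional data: rates of convergence, Bernoulli 30 (2024) 2795–2820.

[11] V. Koltchinskii, M. Löffler, R. Nickl, Efficient estimation of linear functionals of principal components, Ann. Statist. 48 (2020) 464–490.

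[12] V. Koltchinskii, K. Lounici, Concentration inequalities and moment bounds for sample covariance operators, Bernoulli 23 (2017) 110–133.

[13] M. Nussbaum, Spline smoothing in regression models and asymptotic efficiency in $L_2$, Ann. Statist. 13 (1985) 984–997.

[14] S. Pezzulli, B.W. Silverman, Some properties of smoothed principal components analysis for functional data, Comput. Statist. 8 (1993) 1–16.

[15] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (1980) 120–133.

[16] X. Qi, H. Zhao, Some theoretical properties of Silverman's method for smoothed functional principal component analysis, J. Multivariate Anal. 102 (2011) 741–767.

[17] G. Seong, S. Hong, S. Jung, Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions, arXiv:2609.34315 (2026).

[18] A. Shkolnik, James–Stein estimation of the first principal component, arXiv:2109.01975 (2021).

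[19] B.W. Silverman, Smoothed functional principal components analysis by choice of norm, Ann. Statist. 24 (1996) 1–24.

[20] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[21] M. Wahl, Lower bounds for invariant statistical models with applications to principal component analysis, Ann. Inst. Henri Poincaré Probab. Stat. 58 (2022) 1565–1589.

[22] S. Yan, F. Yao, Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228 (2026).

[23] H. Zhou, D. Wei, F. Yao, Theory of functional principal component analysis for discretely observed data, arXiv:2209.08768 (2022).
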